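\documentclass[letterpaper,11pt]{article}
\usepackage[margin=2.95cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,cite,hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\ms}[1]{\{\!\{\,#1\,\}\!\}}
\setlist[itemize]{topsep=5pt,itemsep=2pt}

\title{A Short Proof of the Comparison of\\ Graph Neural Network Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of Papp and Wattenhofer's comparison of four extensions of Graph Neural Networks: (i) higher order Weisfeiler-Leman tests, (ii) subgraph counts, (iii) knowledge of the graph up to a fixed radius, and (iv) node markings. The original proof builds two bijections between configurations on cycles, and it imports the Cai-F\"urer-Immerman theorem and the theory of strongly regular graphs. We replace all of these by short applications of one elementary fact: the twist in a parity graph can be moved to any edge. We also reduce the containment result of the comparison to counting walks, and we repair the proof of one separation.
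\end{abstract}

\section{Introduction}

A standard Graph Neural Network (GNN) can tell two inputs apart only if color refinement ($1$-WL) can. Many extensions have been proposed to get past this limit. Papp and Wattenhofer \cite{PW} arranged the main ones into three hierarchies: GNNs that count subgraphs on up to $k$ nodes ($S_k$), GNNs that know the graph up to radius $k$ ($N_k$), and GNNs that mark up to $k$ nodes ($M_k$). Their main result (Figure~1 and Theorems 6.1--6.8 of \cite{PW}) compares these with each other and with $k$-WL. Write $A\succ B$ if $A$ distinguishes some pair of inputs that $B$ does not, and $A\subseteq B$ if $B$ distinguishes every pair that $A$ does. The result is that
\begin{gather*}
N_1\succ S_k,\ M_k,\ k\text{-WL};\qquad
2\text{-WL}\succ S_k,\ M_k,\ N_k;\qquad
M_1\succ S_k,\ N_k;\\
M_2\succ 2\text{-WL};\qquad S_4\succ 2\text{-WL};\qquad S_{2k+2}\succ M_k
\end{gather*}
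for all $k\geq1$, and that $S_{k+2}\subseteq N_k$ and $S_{k+3}\succ N_k$ for all $k\ge0$.

Most of the work lies in showing that an extension \emph{fails} on a pair of graphs. For $S_k$ and $M_k$, the original proof matches the node sets of one graph with those of the other by cutting cycles into arcs and exchanging them. It then checks that the exchange is well defined, invertible and arc-preserving. Can this matching be avoided?

It can, if we keep the node sets in place and redraw the second graph instead. The two graphs differ in one spot, and up to isomorphism this spot can be put anywhere. We group the node sets by the parts of the graph they meet, and for each group we put the spot in a part that the group misses.

Our contributions are the following:
\begin{itemize}
\item We replace both bijections by one lemma with a two-sentence proof (Lemma \ref{lem:shadow}).
\item We obtain all three failures of WL from one induction on the same construction (Lemma \ref{lem:wl}). The proof of the comparison therefore uses no outside theorem, pebble game or tree decomposition. Table \ref{tab:sum} lists the examples.
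\item We prove $S_{k+2}\subseteq N_k$ by subtracting one count of walks from another.
\item We give a new example for $S_{k+3}\succ N_k$. One is needed because for $k\geq1$, the pair used in \cite{PW} is in fact distinguished by $N_k$ (see Appendix \ref{app:models}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Pair of inputs & Distinguished by & But not by\\
\midrule
twisted pair over $C_{2k+1}$, with hub & $N_1$, $2$-WL, $S_{2k+2}$ & $S_k$, $M_k$\\
twisted pair over $K_{k+2}$, with hub ($k\geq2$) & $N_1$ & $k$-WL\\
twisted pair over $K_4$ & $M_2$, $S_4$ & $2$-WL\\
the cycles $C_{2k+3}$ and $C_{4k+6}$ & $M_1$, $2$-WL & $S_k$, $N_k$\\
one graph with two choices of root ($k\geq2$) & $S_{k+3}$ & $N_k$\\
\bottomrule
\end{tabular}
\caption{The examples behind the comparison. Twisted pairs are defined in Section \ref{sec:twist}.}
\label{tab:sum}
\end{table}

\section{Related Work}

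The parity graphs that we use, and the fact that their twist can be moved, are due to Cai, F\"urer and Immerman \cite{CFI}. We take the compact version of F\"urer \cite{Furer}; see also Roberson \cite{Roberson}. Lemma \ref{lem:wl} is the usual argument of keeping the twist away from the pebbles, specialized to a complete base graph and written directly in terms of colors. Its consequence for cliques is known, see e.g.\ \cite{Yan}. The closest precedent for Lemma \ref{lem:shadow} is Roberson's grouping of homomorphisms by their projection to the base graph. He also observes that a cycle as base graph yields two short cycles and one long cycle.

Cycles with and without a hub, and the tests that separate them, come from \cite{PW}, which builds on \cite{Drop}. So does the test with two marks in Theorem \ref{th:M2}. The relation $S_4\succ2$-WL is due to Bouritsas \textit{et al.} \cite{GSN}. Appendix E of \cite{PW} also moves a twist away from marked nodes, for a different theorem and again through an explicit bijection. Spinoza and West \cite{SW} proved more general results on equal subgraph counts in graphs of maximum degree $2$.

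Later work has described GNNs with markings much more finely, through comparisons with higher order WL \cite{OSAN} and through pebble games and homomorphism counts on F\"urer graphs \cite{SWL,Hom}. Several of the separations above can be derived from that theory. Our aim is to show that they do not require it.

\section{Standard GNNs and their extensions}

\subsection{Graphs and GNNs}

As in \cite{PW}, the input of a GNN with $d$ rounds is a \emph{$d$-hop neighborhood}. This is a finite simple connected graph with a root $u$, in which every edge has an endpoint within distance $d-1$ of $u$. Every connected rooted graph qualifies once $d$ is large enough. A witness for $A\succ B$ consists of a number $d$ and two such inputs. Our witnesses have no input features.

Given initial colors $c_0$, color refinement computes
\[ c_{t+1}(v)=\big(c_t(v),\ \ms{c_t(w) : w \text{ is adjacent to } v}\big). \]
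By induction, the embedding of $v$ after $t$ rounds of any GNN is a function of $c_t(v)$. Conversely, only finitely many multisets occur in two given graphs, so the aggregation and update functions can be chosen to be injective on them. Hence some GNN distinguishes two inputs exactly if their roots get different colors $c_d$. To show that they do, it suffices to describe a message passing procedure with different outcomes at the two roots.

\subsection{The four hierarchies}

\begin{itemize}
\item In $S_k$, every node $v$ gets an extra initial feature. For each connected graph $F$ on at most $k$ nodes, it lists the number of node sets that contain $v$ and induce a copy of $F$.
\item In $N_k$, the extra feature of $v$ is the isomorphism type of its \emph{$k$-ball}: the subgraph induced by the nodes within distance $k$ of $v$, with $v$ as a distinguished center.
\item In $M_k$, there is one run for every set $X$ of at most $k$ \emph{marked} nodes, in which the initial colors record membership in $X$. The output is the multiset of the root's final colors over all runs.
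\item In $k$-WL with $k\geq2$, a $k$-tuple $a$ of nodes starts with a color $\chi_0(a)$ that records which of its entries are equal and which are adjacent. If $a[s/b]$ denotes $a$ with its $s$-th entry replaced by $b$, then
\begin{equation}\label{eq:wl}
\chi_{t+1}(a)=\Big(\chi_t(a),\ \ms{\big(\chi_t(a[1/b]),\dots,\chi_t(a[k/b])\big) : b\text{ is a node}}\Big).
\end{equation}
\end{itemize}
We allow $k$-WL any number of rounds. Its output may be taken to be the color of $(u,\dots,u)$ or the multiset of all colors. Replacing one entry at a time shows that $\chi_{t+k}(u,\dots,u)$ determines the multiset of all colors $\chi_t$. We prove failures for the root color and successes for the multiset, so our results hold under both conventions.

\section{Discussion of twisted pairs}\label{sec:twist}

\subsection{Moving the twist}

Let $B$ be a connected \emph{base graph} with minimum degree at least $2$, and let $+$ denote the symmetric difference of edge sets. Replace every vertex $i$ of $B$ by a \emph{cell} of nodes
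\[ V_i=\{(i,x) : x \text{ is a set of edges at } i \text{ and } |x| \text{ is even}\}. \]
For a set $T$ of edges of $B$, define a graph on the union of the cells by
\[ (i,x)\text{ is adjacent to }(j,y)\quad\Longleftrightarrow\quad ij \text{ is an edge of } B \ \text{ and }\ ij\notin x+y+T . \]
We call this graph $G$ if $T=\emptyset$, and $G_e$ if $T=\{e\}$. Together, $G$ and $G_e$ are a \emph{twisted pair} over $B$. Sometimes we add a \emph{hub}: a new node that is adjacent to all other nodes, forms a cell by itself, and serves as the root. The next two lemmas hold with or without a hub.

\begin{lemma}\label{lem:move}
Let $e$ be an edge of $B$.
\begin{enumerate}[label=(\alph*),topsep=4pt,itemsep=0pt]
\item $G$ and $G_e$ differ only in the edges between the two cells of $e$, and every node has the same degree in both.
\item If $e$ and $f$ are edges at $i$, then some isomorphism $G_e\to G_f$ fixes every node outside $V_i$.
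\item In $G$, but not in $G_e$, we can choose one node $(i,x_i)$ from each $V_i$ so that $(i,x_i)$ and $(j,x_j)$ are adjacent for every edge $ij$ of $B$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first claim is the definition. For an edge $ij$, exactly half of the even sets at $j$ contain $ij$, so each node of $V_i$ is adjacent to half of $V_j$ in either graph.

(b) Map each $(i,x)\in V_i$ to $(i,x+\{e\}+\{f\})$. Over an edge at $i$, this cancels the change of $T$ from $\{e\}$ to $\{f\}$. No other edge is affected by either change.

(c) In $G$, take every $x_i=\emptyset$. In $G_e$, we would need $ij\in x_i+x_j$ exactly for $ij=e$. Then $\sum_i x_i=\{e\}$, but a sum of even sets is even.
\end{proof}

The \emph{shadow} of a node set is the set of cells that it meets. Let $\varphi(H,X)$ be any quantity that depends on a graph $H$ and a node set $X$, and is invariant under isomorphisms that map every cell to itself.

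\begin{lemma}\label{lem:shadow}
Let $P$ be a set of cells. Suppose that for some edge $f$, we have $\varphi(G,X)=\varphi(G_f,X)$ for all $X$ with shadow $P$. Then for every edge $e$,
\[ \ms{\varphi(G,X) : X\text{ has shadow }P}=\ms{\varphi(G_e,X) : X\text{ has shadow }P}. \]
\end{lemma}

\begin{proof}
As $B$ is connected, the maps of Lemma \ref{lem:move}(b) compose to an isomorphism $G_f\to G_e$ that maps every cell to itself. This isomorphism permutes the sets with shadow $P$.
\end{proof}

\subsection{Hiding the twist from $S_k$ and $M_k$}

Let $B$ be the cycle $C_\ell$. Each $V_i$ then has two nodes. Consecutive cells are joined by two disjoint edges, and these cross over at the twist. So $G$ consists of two $\ell$-cycles, and $G_e$ is one $2\ell$-cycle. We add a hub to both.

\begin{lemma}\label{lem:S}
If $k<\ell$, then $S_k$ does not distinguish this pair for any $d$.
\end{lemma}

\begin{proof}
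A shadow with at most $k$ cells omits some $V_i$. If $f$ is an edge at $i$, then every set with this shadow induces the same graph in $G$ and $G_f$. Now fix a graph $F$ on $r\leq k$ nodes. By Lemma \ref{lem:shadow}, $G$ and $G_e$ have the same number $\alpha$ of induced copies of $F$ that contain the hub, and the same number $\beta$ of copies that avoid it. In either graph, the other $2\ell$ nodes are equivalent under automorphisms, so each lies in $(\alpha(r-1)+\beta r)/(2\ell)$ copies.

Thus the two hubs start with a common color, and so do all other nodes of both graphs. Every round preserves this, since a hub has $2\ell$ neighbors, and any other node is adjacent to the hub and to two further nodes.
\end{proof}

\begin{lemma}\label{lem:M}
If $2k<\ell$, then $M_k$ does not distinguish this pair for $d=2$.
\end{lemma}

\begin{proof}
Let $\varphi(H,X)$ be the color of the hub after two rounds with $X$ marked. A shadow with at most $k$ cells touches at most $2k$ edges of $B$, so it omits both cells of some edge $f$. For any $X$ with this shadow, $G$ and $G_f$ have the same degrees and differ only in edges between unmarked nodes. Hence every node has the same color in both graphs after one round, and the hub has the same color after two. Apply Lemma \ref{lem:shadow} to the pair $(|X|,\varphi(H,X))$, keep the terms with $|X|\le k$, and collect all shadows.
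\end{proof}

\subsection{Hiding the twist from $k$-WL}

\begin{lemma}\label{lem:wl}
Let $k\geq2$ and $B=K_{k+2}$, with or without a hub. If a $k$-tuple $a$ has no entry in $V_i$, and $e$ is an edge at $i$, then $\chi_t(a)$ is the same in $G$ and $G_e$ for all $t$.
\end{lemma}

\begin{proof}
We use induction on $t$, for all $a$, $i$ and $e$ at once. The case $t=0$ is Lemma \ref{lem:move}(a). For the step, it suffices to show that for each cell $W$, the nodes $b\in W$ contribute the same multiset to \eqref{eq:wl} in $G$ and $G_e$.

Among the $k+2$ cells $V_j$, choose one that differs from $W$ and contains no entry of $a$. Let $f=ij$, or $f=e$ if $j=i$. The isomorphism $G_e\to G_f$ of Lemma \ref{lem:move}(b) fixes $a$ and maps $W$ to itself, so the contribution of $W$ is the same in $G_e$ and $G_f$. No tuple $a[s/b]$ with $b\in W$ has an entry in $V_j$, so by induction the contribution is the same in $G_f$ and $G$, term by term.
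\end{proof}

\section{Comparison of expressiveness}

We now prove the relations in the order of \cite{PW}. Besides twisted pairs, we use one observation on plain cycles:
\begin{equation}\label{eq:cyc}
\text{if $\ell\geq\max(3,2k+2)$, then neither $N_k$ nor $S_k$ distinguishes $C_\ell$ from $C_{2\ell}$.}
\end{equation}
Indeed, every $k$-ball is a path on $2k+1$ nodes, and it contains all subgraphs that $S_k$ counts at its center. So all nodes have the same feature and degree $2$, and they keep a common color forever.

\subsection{When $N_k$ and WL are stronger}

\begin{theorem}\label{th:hub}
Let $k\geq1$. Then $N_1\succ S_k$, $\,N_1\succ M_k$, $\,2$-WL $\succ S_k$ and $2$-WL $\succ M_k$.
\end{theorem}

\begin{proof}
Take the twisted pair over $C_\ell$ with a hub, where $\ell=2k+1$ and $d=2$. By Lemmas \ref{lem:S} and \ref{lem:M}, both $S_k$ and $M_k$ fail. As $\ell$ is odd, only $G$ has a closed walk of length $\ell$ that avoids the hub. The hub is the only node adjacent to all others, so the graphs are not isomorphic. They are the $1$-balls of their roots, and hence $N_1$ succeeds.

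In $2$-WL, the color $\chi_1(v,w)$ reveals whether $v$ and $w$ are adjacent, and whether either is the hub. By \eqref{eq:wl} and induction, $\chi_t(v,w)$ reveals whether some walk of length $t$ from $v$ to $w$ avoids the hub. So the multisets of colors $\chi_\ell$ differ.
\end{proof}

\begin{theorem}\label{th:NWL}
Let $k\geq1$. Then $N_1\succ k$-WL.
\end{theorem}

\begin{proof}
Since $S_1$ is just color refinement, the case $k=1$ follows from the previous proof. For $k\geq2$, take the twisted pair over $K_{k+2}$ with a hub, and $d=2$. Lemma \ref{lem:wl} applies to $(u,\dots,u)$, so $k$-WL fails. The $k+3$ cells are independent sets, so by Lemma \ref{lem:move}(c), only $G$ has a clique on $k+3$ nodes. Hence $N_1$ succeeds.
\end{proof}

\begin{theorem}\label{th:WLN}
Let $k\geq1$. Then $2$-WL $\succ N_k$.
\end{theorem}

\begin{proof}
Take $C_\ell$ and $C_{2\ell}$ with $d=\ell=2k+3$. By \eqref{eq:cyc}, $N_k$ fails. Only $C_\ell$ has a closed walk of length $\ell$, which $2$-WL detects as in Theorem \ref{th:hub}.
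\end{proof}

\subsection{When $M_k$ is stronger}

\begin{theorem}
Let $k\geq1$. Then $M_1\succ N_k$ and $M_1\succ S_k$.
\end{theorem}

\begin{proof}
Take the cycles of Theorem \ref{th:WLN}, on which $N_k$ and $S_k$ fail by \eqref{eq:cyc}. Give the marked node a token, and in each round let a node hold a token exactly if one of its neighbors held one in the previous round. Only in $C_\ell$ is there a run in which the root is marked and holds a token after round $\ell$.
\end{proof}

\begin{theorem}\label{th:M2}
$M_2\succ2$-WL.
\end{theorem}

\begin{proof}
Take the twisted pair over $K_4$ without a hub, with root $u=(1,\emptyset)$ and $e=\{3,4\}$. Any two nodes in different cells $V_i$ and $V_j$ have a common neighbor $(h,z)$ in a third cell: include $hi$ and $hj$ in $z$ as required, and correct the parity with the remaining edge at $h$. Every edge has an endpoint outside $V_1$, so both graphs are $3$-hop neighborhoods. By Lemma \ref{lem:wl}, $2$-WL fails.

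By Lemma \ref{lem:move}(c), $G_e$ has no $4$-clique, while in $G$ the nodes $(i,\emptyset)$ form one through $u$. In two rounds, $u$ can check whether (i) it has two marked neighbors, (ii) each of these has a marked neighbor, and (iii) some neighbor of $u$ has two marked neighbors. As at most two nodes are marked, some run passes this check exactly if $u$ lies in a $4$-clique.
\end{proof}

\subsection{When $S_k$ is stronger}

\begin{theorem}
$S_4\succ2$-WL.
\end{theorem}

\begin{proof}
In the pair of Theorem \ref{th:M2}, the roots lie in different numbers of $4$-cliques.
\end{proof}

In the next theorem, as in \cite{PW}, containment is shown by letting $N_k$ compute the features of $S_{k+2}$ through message passing, after which it can imitate any $S_{k+2}$ GNN. This computation takes us one round, which cannot be saved in general (Appendix \ref{app:models}).

\begin{theorem}\label{th:SN}
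Let $k\geq0$. Then $S_{k+2}\subseteq N_k$ and $S_{k+3}\succ N_k$.
\end{theorem}

\begin{proof}
\emph{Containment.} A node $v$ can count the subgraphs inside its $k$-ball from its feature. A connected set of at most $k+2$ nodes that contains $v$ and leaves this ball must be a shortest path of length $k+1$ starting at $v$. These paths are induced, and they are exactly the walks of length $k+1$ from $v$ that leave the ball. Their number is therefore
\[ \sum_{w\text{ adjacent to }v}\#\{\text{walks of length $k$ from $w$}\}\;-\;\#\{\text{walks of length $k+1$ from $v$ in its $k$-ball}\}. \]
Each neighbor $w$ reads its term from its own $k$-ball and sends it to $v$.

\emph{Separation.} For $k\leq1$, apply \eqref{eq:cyc} with $\ell=k+3$; here $S_{k+3}$ sees the whole shorter cycle. For $k\geq2$, take nodes $a_i,b_i,u_i$ with $i\in\mathbb{Z}_4$, and join both $b_i$ and $u_i$ to $a_i$ and $a_{i+1}$. Attach to each $b_i$ a pendant path with $k-2$ new nodes. This bipartite graph $H$ has the rotation $i\mapsto i+1$ as an automorphism. Obtain $H^+$ by extending the paths at $b_0$ and $b_2$ by one more node each, called a \emph{tip}. Our inputs are $H^+$ rooted at $u_0$ and $H^+$ rooted at $u_1$, with any sufficiently large $d$.

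The tips are at distance at least $k+1$ from every $u_i$. So the $k$-balls of $u_0$ and $u_1$ lie in $H$, and are isomorphic by rotation. The half turn $i\mapsto i+2$ and the reflection $(a_i,b_i,u_i)\mapsto(a_{1-i},b_{-i},u_{-i})$ extend to automorphisms of $H^+$, so all four $a_i$ have a common color in every round. Each root is adjacent to two of them and to nothing else. Hence $N_k$ fails.

Now count the connected induced subgraphs on $k+3$ nodes that contain the root and a cycle; this is a sum of $S_{k+3}$ features. By rotation, the subgraphs without a tip contribute equally for both roots. A subgraph with a tip contains some $b_j$ with $j\in\{0,2\}$, and all $k-1$ new nodes of its path. Its other four nodes must then form a $4$-cycle in which $b_j$ and the root are opposite. For $u_0$ there is such a cycle, namely $u_0a_0b_0a_1$. For $u_1$ there is none, since $u_1$ has only one common neighbor with each of $b_0$ and $b_2$. Hence $S_{k+3}$ succeeds.
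\end{proof}

\begin{theorem}
Let $k\geq1$. Then $S_{2k+2}\succ M_k$.
\end{theorem}

\begin{proof}
Take the pair of Theorem \ref{th:hub}, on which $M_k$ fails. In $G$, the hub and one $(2k+1)$-cycle induce a graph on $2k+2$ nodes that is not $3$-colorable. There is no copy of it in $G_e$, which is $3$-colorable.
\end{proof}

\appendix

\section{More details on Theorem \ref{th:SN}}\label{app:models}

The proof of the comparison is complete without the appendices. Here we explain the choices made in Theorem \ref{th:SN}.

\paragraph{The round spent on features.}
Papp and Wattenhofer identify $S_2$ with $N_0$, so they do not charge for the rounds that compute a feature. If one did charge for them, the containment would be false already for $k=0$. With $d=2$, the $4$-cycle and the $5$-node path rooted at its middle look alike to $N_0$, while $S_2$ learns of a node of degree $1$.

\paragraph{The center of a ball.}
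Appendix A of \cite{PW} considers $N_k$ both with and without a distinguished center. Our separations hold for both: the failures of $N_k$ are proved with the center, and the successes of $N_1$ do not use it. The containment is false without it. The complement of the disjoint union of $C_3$ and $C_4$ is regular and has diameter $2$, so $N_2$ without centers gives all its nodes the same color in every round. However, some of these nodes lie in two triangles and others in three.

\paragraph{The original example.}
For $S_{k+3}\succ N_k$, the proof in \cite{PW} takes a path of length $k$ from $u$ to a node $v$, attaches at $v$ either a triangle or two paths of length $2$, and sets $d=k+2$. The two roots do get the same $N_k$ feature. But for $k\geq1$, the feature of $v$ shows the triangle, and it reaches $u$ in $k$ rounds. So $N_k$ distinguishes this pair. In our example, the symmetry among the nodes $a_i$ makes such messages useless.

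\section{Examples of linear size}

It is remarked in \cite{PW} that all examples there have $O(k)$ nodes and edges. The same is true of ours, except for the pair over $K_{k+2}$ in Theorem \ref{th:NWL}. To shrink this pair, we follow \cite{CFI} and use an expander as the base graph. By \cite{Bollobas}, there is a constant $c\in(0,1]$ such that for all large even $m$, some $3$-regular graph $B$ on $m$ vertices has at least $c|U|$ edges leaving every set $U$ of at most $m/2$ vertices. Choose such an $m=O(k)$ with $m>12(k+1)/c$. The twisted pair over $B$ with a hub has $4m+1$ nodes and $O(m)$ edges.

For every set $Q$ of at most $k+1$ vertices, $B-Q$ has a component $L(Q)$ with more than $m/2$ vertices. Otherwise, some union of components would have between $m/4$ and $m/2$ vertices, but only at most $3(k+1)<cm/4$ outgoing edges. Note that $Q\subseteq Q'$ implies $L(Q')\subseteq L(Q)$.

Lemma \ref{lem:wl} now holds under the hypothesis $i\in L(Q)$, where $Q$ is the set of vertices whose cells meet $a$. In the induction step, obtain $Q'$ from $Q$ by adding the vertex of $W$ (if $W$ is not the hub), and choose $j\in L(Q')$ and an edge $f$ at $j$. Moving the twist along a path from $i$ to $j$ inside $L(Q)$ gives a cell-preserving isomorphism $G_e\to G_f$ that fixes $a$. Every tuple $a[s/b]$ with $b\in W$ satisfies the hypothesis for $j$, so the step ends as before. Taking $a=(u,\dots,u)$ shows that $k$-WL fails.

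For $N_1$ to succeed, the two graphs without their hubs must be non-isomorphic. We recall Roberson's argument \cite{Roberson}. Every homomorphism from $B$ to $G$ or $G_e$ projects to a homomorphism $\psi:B\to B$. Those with a given projection are the solutions of a linear system over $\mathbb{F}_2$, with one adjacency condition for each edge of $B$. The systems for $G$ and $G_e$ have the same left-hand side, and the one for $G$ is homogeneous. So $G$ has at least as many solutions for every $\psi$, and by Lemma \ref{lem:move}(c), strictly more when $\psi$ is the identity. Hence $B$ has more homomorphisms to $G$ than to $G_e$, and the two graphs are not isomorphic.

\end{document}
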